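# MARKOV DECISION PROCESSES WITH SMALL INTEREST RATES: THE ROUTE TO A MOMENT OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

Discounted Markov decision processes with finitely many states and actions are studied under risk averse exponential utility, assuming that every stationary policy gives an irreducible aperiodic chain. An optimal policy is in general nonstationary and ends in a moment optimal one. It is shown that, for risk aversion in a bounded range, one finite list of decision rules describes the whole route for all small interest rates $\rho$. Apart from $O(\log(1/\rho))$ periods, and up to exchanging rules with the same return distributions, optimal policies run through the list in order. Simply following the list costs $O(\rho)$ in certainty equivalent. Both bounds are sharp. For irrational $\alpha>0$, the rule in use near time $\alpha\rho^{-1}\log(1/\rho)$ is identified by a lexicographic comparison of the Laurent coefficients of the cumulants of return.

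**1. Introduction.** Blackwell [3] proved that one stationary policy maximizes the expected discounted return for all small interest rates. Jaquette [7], using Laurent series in the manner of Miller and Veinott [9], extended this to moment optimality, that is, to lexicographic maximization of the moments of return with alternating signs. He later showed [8] that a decision maker with exponential utility, as in Howard and Matheson [6], has an optimal policy which is eventually stationary and moment optimal. When the interest rate is small, however, that final stage may begin only after almost all of the discounted return has been collected. We ask whether the theorem of [7] extends from the final stage to the whole policy. Is the route by which the moment optimal policy is reached also the same for all small interest rates?

The closest work concerns the two ends of the route. For a fixed interest rate, Bäuerle, Pitera and Stettner [2] give a new proof of the theorem of [8] and study the range of risk aversions on which a stationary policy is optimal. For fixed risk aversion and each fixed period, they show in [1] that the optimal rule of that period is optimal for the risk-sensitive average criterion once the interest rate is small. This does not say which average optimal rule is selected, or for how long. Their mixing conditions and our assumption (E) below both cover strictly positive transition matrices, but neither implies the other. Pitera and Stettner [10] compare the two ends, show that they can involve different rules, and regard the two limits as not directly connected. Our results connect them.

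Let $S=\{1,\dots,s\}$ be the state space, $A_i$ the finite action set in state $i$, and $F=\times_i A_i$ the set of decision rules. An action determines the joint law of the next state and the one period return $r$, which takes finitely many values. This includes the nonrandom returns of [7]. Put
$$q^a_{ij}(z)=E[e^{-zr};\ \text{next state } j\mid i,a],$$
and let $Q(f,z)$ be the corresponding matrix for $f\in F$, so that $P(f)=Q(f,0)$ is the transition matrix. Except in Example 3 we assume

**(E)** $P(f)$ is irreducible and aperiodic for every $f\in F$.

The discount factor is $\beta=(1+\rho)^{-1}$ and the return is $R=\sum_t\beta^tr_t$. We call $f$ and $g$ *equivalent* if the stationary policies $f^\infty$ and $g^\infty$ give $R$ the same law from each initial state at every interest rate. The class of $f$ is $[f]$. As in [7], $G^\infty$ is the set of rules that are moment optimal for all small $\rho$.

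A decision maker with risk aversion $\gamma>0$ minimizes $U_i(\pi,\gamma)=E_i^\pi e^{-\gamma R}$ over all policies $\pi$. The minimum $W_i(\gamma)$ satisfies the standard optimality equation ([2], [4], [8])
$$W_i(x)=\min_{a\in A_i}\sum_jq^a_{ij}(x)W_j(\beta x).\tag{1.1}$$
A rule is *optimal at level $x$* if it attains this minimum in every state. Write $x_t=\gamma\beta^t$. A policy that uses at each time $t$ a rule optimal at level $x_t$ is optimal, and an optimal policy takes other actions only with probability zero. The *loss* of $\pi$ is its shortfall in certainty equivalent,
$$\max_i\ \gamma^{-1}\log\big(U_i(\pi,\gamma)/W_i(\gamma)\big).$$
A sequence of rules $\pi$ has a *switch* at $t$ if $\pi(t)\ne\pi(t-1)$.

We fix an arbitrary $\Gamma>0$ and take $\gamma\le\Gamma$. Unless stated otherwise, the positive constants $C,c$ and the meaning of "small $\rho$" depend only on the model and on $\Gamma$. We write $A\asymp B$ for $cB\le A\le CB$.

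Theorem 1 gives the list of rules and the switching times. Its corollary is a form of Blackwell's theorem for exponential utility. Theorem 2 shows that moment optimality is one end of a one-parameter family of ways to order the Laurent coefficients, and that an optimal policy applies these orders in succession. Section 5 shows that the bounds are sharp and that (E) cannot simply be dropped.

**2. Expansion of the utility of a stationary policy.** Fix $f$ and write $Q(z)=Q(f,z)$ and $\varphi(z)=\varphi(f,z)=U(f^\infty,z)$. This is an entire function, and
$$\varphi(z)=\sum_{n\ge0}\frac{(-z)^n}{n!}M_n(f,\rho),\qquad \varphi(z)=Q(z)\varphi(\beta z),\tag{2.1}$$
where $M_n$ is the vector of $n$th moments of return. Comparing coefficients expresses $(I-\beta^nP(f))M_n$ as a polynomial in $\beta$ and the lower moments. This is the recursion of [7], and it shows that $M_n$ is a rational function of $\rho$.

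We say that $H(z,\rho)$ *has an expansion* on an open set $\Omega\subset\mathbb C$ if it is holomorphic in $z$ and there are bounded holomorphic $h_k$ such that
$$H=\sum_{k<N}\rho^kh_k+O(\rho^N)$$
uniformly on $\Omega$ for every $N$. Convergence is not required. The first lemma is the familiar adiabatic expansion for a slowly varying matrix product.

LEMMA 2.1. *There is a bounded convex open $\Omega\supset[0,\Gamma]$ on which, for small $\rho$, $w=\varphi/\varphi_1$ is defined and has an expansion. On $[0,\Gamma]$ its leading term is the Perron eigenvector $v$ of $Q$, normalized by $v_1=1$.*

PROOF. By (E), $Q(x)$ is primitive for real $x$. Its Perron root $\lambda$ and eigenvector $v$ therefore continue holomorphically to a neighborhood of $[0,\Gamma]$. The map $T_z(y)=Q(z)y/(Q(z)y)_1$ of the hyperplane $y_1=1$ fixes $v(z)$. The eigenvalues of its derivative $J(z)$ there are the other eigenvalues of $Q(z)$ divided by $\lambda(z)$. By compactness we can choose $n$ and a thin convex $\Omega$ such that $\|J(z)^n\|\le1/4$ on a neighborhood of $\overline\Omega$. We can also arrange that all $v_i(z)$ and all $\sum_jq_{ij}^a(z)v_j(z)$ have positive real part there.

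By continuity there is $\eta>0$ such that, for small $\rho$ and all $z\in\Omega$, the map
$$T=T_z\circ T_{\beta z}\circ\dots\circ T_{\beta^{n-1}z}$$
is defined and has Lipschitz constant $1/2$ on the ball of radius $2\eta$ about $v(z)$. Both $T(v(z))$ and $v(\beta^nz)$ equal $v(z)+O(\rho)$. Hence $T$ maps the $\eta$-ball about $v(\beta^nz)$ into the $\eta$-ball about $v(z)$. Since $\varphi(\beta^{kn}z)\to\mathbf 1=v(0)$ as $k\to\infty$, backward induction in (2.1) gives
$$\varphi_1(z)\ne0,\qquad w(z)=T(w(\beta^nz)),\qquad \|w(z)-v(z)\|\le\eta .$$

Now solve $w(z)=T_z(w(\beta z))$ formally in powers of $\rho$, starting with $w_0=v$. The $k$th equation gives $(I-J(z))w_k(z)$ in terms of the earlier coefficients and their derivatives. Thus each $w_k$ is holomorphic near $\overline\Omega$. The sum $\bar w=\sum_{k<N}\rho^kw_k$ satisfies $\bar w(z)=T(\bar w(\beta^nz))+O(\rho^N)$. The finite number $e=\sup_\Omega\|w-\bar w\|$ therefore satisfies $e\le e/2+O(\rho^N)$. ∎

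We use one $\Omega$ for all $f$. As in [2], we compare $f^\infty$ with its one step deviations. Define the *gap*
$$\Delta_f(i,a;x)=\log\frac{\sum_jq^a_{ij}(x)\varphi_j(\beta x)}{\varphi_i(x)}
=\log\frac{\sum_jq^a_{ij}(x)w_j(\beta x)}{\sum_jq^{f(i)}_{ij}(x)w_j(\beta x)} .$$
Each gap vanishes at $0$ and has an expansion on $\Omega$. In particular it is bounded and Lipschitz on $[0,\Gamma]$, uniformly in small $\rho$.

The Taylor coefficients of a gap at $0$ are polynomials in $\beta$ and the moments, so they are rational in $\rho$. Call the gap *null* if they all vanish identically. It then vanishes for all real $x$ and all $\rho>0$. By iterating (2.1),
$$g\in[f]\iff \Delta_f(i,g(i);\cdot)\text{ is null for every }i.\tag{2.2}$$
A nonzero rational function cannot be $O(\rho^N)$ for every $N$. By Cauchy's estimate, *a gap that is not null has a nonzero expansion*. This allows us to locate its zeros.

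LEMMA 2.2. *After a slight enlargement of $\Gamma$, there are constants $b,D$, an integer $p$, and convergent real power series $\gamma_1>\dots>\gamma_K>0$ in $\rho^{1/p}$ with the following properties for small $\rho$. The windows $[(1-b\rho)\gamma_j,(1+b\rho)\gamma_j]$ are disjoint and lie in $(0,\Gamma)$. Their complement in $(0,\Gamma]$ consists of zones $Z_0,\dots,Z_K$, numbered downward. Every gap $\Delta$ that is not null satisfies:*

(i) *On each zone, $\Delta$ has a constant nonzero sign, independent of $\rho$.*

(ii) *$|\Delta|\ge\rho^D$ on $Z_0,\dots,Z_{K-1}$.*

(iii) *Each zone contains a point $\xi$, the same for all gaps, such that for $0\le t\le\rho^{-1/(2p)}$ the point $\beta^t\xi$ lies in the zone and $|\Delta(\beta^t\xi)|\asymp|\Delta(\xi)|\ge\rho^D$.*

PROOF. Consider only gaps that are not null. If $c_n(\rho)$ is the first Taylor coefficient of $\Delta$ that is not identically zero, then $\Delta(z)=z^n(c_n(\rho)+O(|z|))$ uniformly near $0$. Since $c_n$ is rational, there is an integer $B\ge1$, common to all gaps, such that
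$$\Delta(x)=c_n(\rho)x^n(1+O(\rho))\qquad(0<x\le\rho^B).\tag{2.3}$$

Let $\rho^kh_k$ be the first nonzero term in the expansion of $\Delta$. Enlarge $\Gamma$ within $\Omega$ so that none of these finitely many functions $h_k$ vanishes at $\Gamma$. Let $d$ be the number of zeros of $h_k$ in $[0,\Gamma]$, counted with multiplicity, and choose $N>d(B+1)$. The truncation $H=\sum_{l<N}\rho^lh_{k+l}$ is analytic in $(z,\rho)$. By the Weierstrass preparation theorem and Puiseux's theorem,
$$|H(x,\rho)|\asymp\prod_{l=1}^d|x-\zeta_l(\rho)|\qquad(0\le x\le\Gamma).$$
Here the $\zeta_l$ are convergent complex power series in $\rho^{1/p}$ with $\zeta_l(0)\in[0,\Gamma)$, and $p$ may be taken common to all gaps. Suppose that $x\ge\rho^B$ and $|x-\zeta_l|\ge\rho x$ for all $l$. Then the product is at least $\rho^{d(B+1)}$, which dominates the truncation error $O(\rho^N)$. For such $x$,
$$|\Delta(x)|\asymp\rho^k\prod_l|x-\zeta_l|.\tag{2.4}$$

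Collect the series $\rho^B$ and, from all gaps, those series $\operatorname{Re}\zeta_l$ that are at least $\rho^B$ for small $\rho$. Group two series together when their ratio is $1+O(\rho)$. Let $\gamma_1>\dots>\gamma_K=\rho^B$ represent the groups. Then $\gamma_1(0)<\Gamma$ and
$$\gamma_j/\gamma_{j+1}\ge1+c\rho^{1-1/p}.$$
For a large enough fixed $b$, (2.4) applies throughout $Z_0,\dots,Z_{K-1}$, while (2.3) applies on $Z_K$. This proves (ii). It also proves (i), because the set of pairs $(x,\rho)$ with $\rho$ small and $x\in Z_j$ is connected, and $\Delta$ is continuous and nonzero on it.

For (iii) in $Z_K$, take $\xi=\rho^B/2$ and use (2.3). In any other zone let $\xi$ be the geometric mean of the endpoints. Its distance from the endpoints, and hence from every $\zeta_l$, is at least $c\rho^{1-1/p}\xi$. The displacement $\xi-\beta^t\xi\le\rho^{1-1/(2p)}\xi$ is of smaller order, so (2.4) gives the assertion. ∎

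**3. Optimal policies for small interest rates.** Given a reference rule $f$, define the twisted transition probabilities
$$\tilde p^a_{ij}(x)=\frac{q^a_{ij}(x)\varphi_j(f,\beta x)}{\sum_kq^a_{ik}(x)\varphi_k(f,\beta x)},$$
and let $\tilde P(g,x)$ be the stochastic matrix they give for a rule $g$. By Lemma 2.1, $\tilde P(g,x)\ge cP(g)$ on $[0,\Gamma]$. By (E) there are therefore $m$ and $\theta\in(0,1)$ such that every product of $m$ such matrices, with the same $g$ and arbitrary levels, has all entries at least $\theta$. Put $\kappa=(1-\theta)^{1/m}$.

For a positive vector $\psi$ let $\operatorname{osc}\psi=\max\psi/\min\psi-1$. Quotients of vectors are componentwise. The next lemma is a version of the span contraction argument used in [1] and [5].

LEMMA 3.1. *Let $\psi_t$ be positive vectors and $\delta_t\ge0$, with $\operatorname{osc}\psi_t$ and $\delta_t$ at most $C$. Suppose that for some $g$ and all $t\ge0$,*
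$$e^{-\delta_t}(\min\psi_{t+1})\mathbf 1\le\psi_t\le e^{\delta_t}\tilde P(g,x_t)\psi_{t+1}.$$
*Then $\operatorname{osc}\psi_t\le C'\sum_{n\ge0}\kappa^n\delta_{t+n}$.*

PROOF. Put $\sigma=\delta_t+\dots+\delta_{t+m-1}$. Then $\min\psi_t\ge e^{-\sigma}\min\psi_{t+m}$ and
$$\max\psi_t\le e^{\sigma}\big[(1-\theta)\max\psi_{t+m}+\theta\min\psi_{t+m}\big].$$
By the boundedness assumptions, $\operatorname{osc}\psi_t\le(1-\theta)\operatorname{osc}\psi_{t+m}+C''\sigma$. Iterate this inequality. ∎

We shall apply this first to $\psi(x)=\varphi(g,x)/\varphi(f,x)$. This vector has bounded oscillation by Lemma 2.1 and satisfies
$$\psi_i(x)=e^{\Delta_f(i,g(i);x)}\,[\tilde P(g,x)\psi(\beta x)]_i .\tag{3.1}$$
Ordinary policy improvement does not work here, since an action that is better in one zone may be worse in a later one. We instead compare growth over a short stretch of time.

LEMMA 3.2. *For each zone $Z_j$ there is a rule $f_j$, independent of small $\rho$, each of whose gaps is null or positive on $Z_j$.*

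PROOF. Take $\xi$ from Lemma 2.2 (iii), and let $T=(m+1)T'$, where $T'$ is a large fixed integer. For one small $\rho$, choose $f$ to minimize
$$\varphi_1(f,\xi)/\varphi_1(f,\beta^T\xi).$$
Suppose that a gap $\Delta=\Delta_f(i,a;\cdot)$ is negative on $Z_j$. Let $g$ agree with $f$ except that $g(i)=a$. Put $d=|\Delta(\xi)|$ and $\psi_t=\varphi(g,\beta^t\xi)/\varphi(f,\beta^t\xi)$.

For $t\le\rho^{-1/(2p)}$ we have $cd\le-\Delta(\beta^t\xi)\le Cd$, and $d\ge\rho^D$. Lemma 3.1 gives
$$\operatorname{osc}\psi_T\le Cd+C\kappa^{\rho^{-1/(2p)}-T}\le C_1d .$$
Here $C_1$ does not depend on $T$, provided $\rho$ is small enough in terms of $T$.

In the same range of times, (3.1) shows that every component of $\psi_{t+m}$ is at most $\max\psi_{t+m+1}$, and that the $i$th is at most $e^{-cd}$ times this maximum. Going back $m$ more steps,
$$\max\psi_t\le\big(1-\theta(1-e^{-cd})\big)\max\psi_{t+m+1}\le e^{-c_1d}\max\psi_{t+m+1}.$$
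If $T'>C_1/c_1$, it follows that
$$\psi_0(1)\le e^{-c_1dT'}(1+C_1d)\,\psi_T(1)<\psi_T(1).$$
This contradicts the choice of $f$. By Lemma 2.2 (i) the signs do not depend on $\rho$, so this $f$ serves for all small $\rho$. ∎

Define the gaps of the optimality equation by
$$\Delta^*(i,a;x)=\log\frac{\sum_kq^a_{ik}(x)W_k(\beta x)}{W_i(x)}\ge0 .$$
Define real switching times by $\gamma\beta^{t_j}=\gamma_j$, that is,
$$t_j=\frac{\log(\gamma/\gamma_j(\rho))}{\log(1+\rho)}\quad(1\le j\le K),\qquad t_0=-\infty,\quad t_{K+1}=+\infty.\tag{3.2}$$

LEMMA 3.3. *On $Z_K$ we have $W=\varphi(f_K,\cdot)$. For integers $t\ge0$ with $t_j\le t<t_{j+1}$, and all $i,a$,*
$$|\Delta^*(i,a;x_t)-\Delta_{f_j}(i,a;x_t)|\le C\rho\gamma\big(1_{\{t<t_j+2b\}}+\kappa^{t_{j+1}-t}\big).\tag{3.3}$$

PROOF. Use $f_j$ as the reference rule. Put $\psi=W/\varphi(f_j,\cdot)$ and $\delta(x)=-\min_{i,a}\Delta_{f_j}(i,a;x)\ge0$. Equation (1.1) becomes
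$$\psi_i(x)=\min_a e^{\Delta_{f_j}(i,a;x)}\sum_k\tilde p^a_{ik}(x)\psi_k(\beta x).$$
Hence
$$e^{-\delta(x)}(\min\psi(\beta x))\mathbf 1\le\psi(x)\le\tilde P(f_j,x)\psi(\beta x).\tag{3.4}$$
Moreover $\Delta^*-\Delta_{f_j}=\log\big(\sum_k\tilde p^a_{ik}(x)\psi_k(\beta x)/\psi_i(x)\big)$, so
$$|\Delta^*(i,a;x)-\Delta_{f_j}(i,a;x)|\le\delta(x)+\operatorname{osc}\psi(\beta x).\tag{3.5}$$

On $Z_j$ we have $\delta=0$. By (3.4), the components of $\psi(x)$ then lie between the least and greatest components of $\psi(\beta x)$. For $j=K$ this can be iterated indefinitely, and $\psi(\beta^nx)\to\mathbf 1$. The first assertion follows.

Next we show that $\operatorname{osc}W$ is bounded on $(0,\Gamma]$. Follow the sequence $x,\beta x,\dots$ backward from $Z_K$. Crossing a whole zone multiplies $1+\operatorname{osc}W$ by at most a constant, because $\operatorname{osc}\psi$ does not increase and $\operatorname{osc}\varphi(f_j,\cdot)$ is bounded. By (1.1), any single step also multiplies it by at most a constant. There are $K$ windows, each containing a bounded number of steps. Thus $\operatorname{osc}W\le C$, and Lemma 3.1 applies to (3.4). The right side of (3.5) at $x=x_t$ is therefore at most $C\sum_n\kappa^n\delta(x_{t+n})$.

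Finally, $\delta$ is uniformly Lipschitz and vanishes on $Z_j$. Let $u\ge t$. If $x_u$ lies above $Z_j$, it lies in the $j$th window, so $u<t_j+2b$ and $\delta(x_u)\le C\rho\gamma$. If $x_u$ lies below $Z_j$, then
$$\delta(x_u)\le C\big((1+b\rho)\gamma_{j+1}-x_u\big)\le C\rho\gamma\,(u-t_{j+1}+2b)^+,$$
since $\gamma_{j+1}<x_t\le\gamma$. Summing these bounds against $\kappa^{u-t}$ gives (3.3). ∎

The main result now follows.

THEOREM 1. *Assume (E) and fix $\Gamma>0$. There are rules $f_0,\dots,f_K$, convergent Puiseux series $\gamma_1(\rho)>\dots>\gamma_K(\rho)>0$, and constants $C$ and $\kappa<1$ such that the following hold for all small $\rho$ and all $\gamma\in(0,\Gamma]$, with $t_j$ given by (3.2).*

(a) *If $t_j+C\le t\le t_{j+1}-C\log(1/\rho)$, every rule optimal at level $x_t$ belongs to $[f_j]$.*

(b) *If $t\ge t_K+C$, the rules optimal at level $x_t$ are exactly those of $[f_K]$, and $[f_K]=G^\infty$.*

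(c) *For an integer $L\ge0$, let $\pi_L$ use an optimal rule whenever $|t-t_j|<L$ for some $j$, and otherwise use $f_j$ for $t_j\le t<t_{j+1}$. Then $\pi_L$ has at most $K(2L+1)$ switches and loss at most $C\rho\kappa^L$. In particular, following the list alone has loss $O(\rho)$.*

PROOF. For $j<K$ and $t$ as in (a), the level $x_t$ lies in $Z_j$, where each gap of $f_j$ that is not null is at least $\rho^D$. With $C$ large, the right side of (3.3) is smaller than this. Hence only actions with null gaps can be optimal, and (2.2) gives (a).

On $Z_K$ we have $\Delta^*=\Delta_{f_K}$, so the optimal rules are exactly those of $[f_K]$. Also $U(f_K^\infty,x)\le U(\pi,x)$ for every $\pi$ and all small $x>0$. Comparing Taylor coefficients shows that $f_K^\infty$ is moment optimal. Any other member of $G^\infty$ has the same moments for small $\rho$, hence for all $\rho$, and is therefore equivalent to $f_K$. This proves (b), and (a) for $j=K$.

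For a sequence of rules $\pi$ put $\epsilon_t=\max_i\Delta^*(i,\pi(t)(i);x_t)$. Iterating
$$Q(\pi(t),x_t)W(x_{t+1})\le e^{\epsilon_t}W(x_t)$$
shows that its loss is at most $\gamma^{-1}\sum_t\epsilon_t$. For $\pi_L$, $\epsilon_t$ is zero at the exceptional times and is bounded by the right side of (3.3) at the others. The indicator there contributes boundedly many terms, and none if $L\ge2b$. Summation gives (c). ∎

COROLLARY. *Assume (E). For all but finitely many $\gamma\in(0,\Gamma]$ there are a rule $f$ and $c=c(\gamma)>0$ with the following property for all sufficiently small $\rho$. Every rule optimal in the first $c/\rho$ periods is equivalent to $f$, and using $f$ in these periods and continuing optimally has loss at most $e^{-c/\rho}$.*

PROOF. Exclude the values $\gamma_j(0)$. Then for some $j$ we have $t_j\le-c'/\rho$ and $t_{j+1}\ge c'/\rho$, with $c'=c'(\gamma)>0$. Take $f=f_j$, use (a), and sum (3.3) as above. ∎

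**4. The list and the Laurent coefficients.** Write $\gamma_j\sim c_j\rho^{\alpha_j}$, with rational exponents $0\le\alpha_1\le\dots\le\alpha_K$. For fixed $\gamma$,
$$t_j=\rho^{-1}\big(\alpha_j\log(1/\rho)+\log(\gamma/c_j)+o(1)\big).$$
We now identify the rules that are used on the time scale $\rho^{-1}\log(1/\rho)$.

Let $\Lambda_n(f,\rho)$ be the vector of $n$th cumulants of return, so that $\log\varphi=\sum_{n\ge1}(-z)^n\Lambda_n/n!$. By (2.1),
$$\log\varphi_i(z)=\log w_i(z)+\sum_{t\ge0}\log\big(Q(\beta^tz)w(\beta^{t+1}z)\big)_1 .$$
The $t$th summand is $O(\beta^t)$, so $\rho\log\varphi$ is bounded on $\Omega$. Thus the rational function $\Lambda_n$ has at most a simple pole at $\rho=0$:
$$\Lambda_n(f,\rho)=\sum_{k\ge-1}\rho^ku^n_k(f).$$
For irrational $\alpha>0$, arrange the pairs $(n,k)$ in increasing order of $n\alpha+k$. Call $f$ *$\alpha$-optimal* if, for every initial state, it lexicographically maximizes over $F$ the resulting sequence of numbers $(-1)^{n+1}u_k^n(f)$.

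THEOREM 2. *Assume (E). Let $\alpha>0$ be irrational, and let $j$ be the number of exponents $\alpha_1,\dots,\alpha_K$ that are below $\alpha$. The $\alpha$-optimal rules are exactly those of $[f_j]$. Consequently, for fixed $\gamma\in(0,\Gamma]$ and $t\sim\alpha\rho^{-1}\log(1/\rho)$, every rule optimal at level $x_t$ is $\alpha$-optimal once $\rho$ is sufficiently small.*

PROOF. Suppose $H(z,\rho)$ is holomorphic and uniformly bounded on a disc about $0$, vanishes at $z=0$, and has Taylor coefficients that are rational in $\rho$ and not all zero. Expand these coefficients in $\rho$, and let $hz^n\rho^k$ be the nonzero term of least weight $\omega=n\alpha+k$. Then
$$H(z,\rho)=hz^n\rho^k+o(\rho^\omega)\,|z|/\rho^\alpha\qquad\text{uniformly for }|z|\le\rho^\alpha.\tag{4.1}$$
Indeed, Cauchy's estimate makes the Taylor terms of degree greater than $\omega/\alpha$ sum to $o(\rho^\omega)$. The finitely many others are handled by their expansions in $\rho$. Schwarz's lemma supplies the factor $|z|/\rho^\alpha$.

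Let $f=f_j$ and $g\notin[f]$. Since $\rho^\alpha\in Z_j$ for small $\rho$, each gap $\Delta_f(i,g(i);\cdot)$ that is not null has $h>0$ in (4.1). By (2.2) there is at least one such gap. Let $h,n,\omega$ belong to one of least weight.

Apply Jensen's inequality to (3.1) and iterate. Let $X_t$ be the twisted chain of $g$ started at $i$. It visits each state with probability at least $\theta$ at each time $t\ge m$. Therefore
$$\log\frac{\varphi_i(g,\rho^\alpha)}{\varphi_i(f,\rho^\alpha)}
\ge\sum_t E\,\Delta_f(X_t,g(X_t);\beta^t\rho^\alpha)
\ge\rho^\omega\Big(\theta h\sum_{t\ge m}\beta^{nt}-o(1)\sum_t\beta^t\Big)>0 .$$
Now apply (4.1) to $H=\rho(\log\varphi_i(g,\cdot)-\log\varphi_i(f,\cdot))$. Its term of least weight must have a positive coefficient. This says that $f$ is lexicographically better than $g$ in state $i$. Equivalent rules have equal coefficients, so the first assertion follows. The second follows from Theorem 1 (a). ∎

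For large $\alpha$ the comparison exhausts one cumulant before passing to the next, which is the order of [7]. For small $\alpha$ it exhausts one power of $\rho$ before passing to the next, so that the asymptotic variance takes precedence over the bias. As time passes, an optimal policy moves from the second of these orders to the first.

**5. Examples.**

EXAMPLE 1. *Every positive rational $l/n$ occurs as an exponent.* Let $Y_1$ and $Y_2$ be binomial $(n+1,1/2)$ variables conditioned to be even and odd respectively. Then
$$Ee^{-xY_1}-Ee^{-xY_2}=2^{-n}(1-e^{-x})^{n+1}.$$
A central state has actions $1$ and $2$. Under either, the process stays put with return zero with probability $1/2$. Otherwise it follows one of two paths that lead back in $l+1$ periods. The paths pay $\pm(-1)^k\binom lk$ in period $k=0,\dots,l$, which has present value $\pm d$ with $d=(1-\beta)^l$. Action $1$ selects the positive path with conditional probability $2/3$, and action $2$ with conditional probability $1/3$. On entering a path, action $a$ also pays an independent copy of $Y_a$. Assumption (E) holds.

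All excursions end in the same state at the same time. Hence action $1$ is strictly better exactly when
$$\log\frac{Ee^{-xY_1}}{Ee^{-xY_2}}+\log\frac{2e^{-xd}+e^{xd}}{e^{-xd}+2e^{xd}}<0 .$$
The first term is positive and equals $2^{-n}x^{n+1}(1+O(x))$. The second equals $-\tfrac23xd(1+o(1))$. So the optimal action changes from $2$ to $1$ at a level asymptotic to $(2^{n+1}/3)^{1/n}\rho^{l/n}$.

The other examples use a gamble that pays $2$ or $-1$ with equal probabilities. Its transform $\ell(x)=(e^{-2x}+e^x)/2$ is below $1$ exactly for $0<x<x^*=\log\frac{1+\sqrt5}2$, and its minimum exceeds $0.94$. Put $\sigma=x^*\ell'(x^*)>0$ and fix $\gamma>x^*$. Constants may now depend on $\gamma$.

EXAMPLE 2. *The qualifications in Theorem 1 are needed.* The states are $0,+,-$, and $h\in\{0,1\}$ is a parameter. In state $0$ one chooses $\nu\in\{1/8,1/4\}$. With probability $1-\nu$ the process stays, with return zero. With probability $\nu/2$ each it moves to $\pm$, with return $\pm h$. From $\pm$ it moves to $0$ with return $\mp h$, to which one may add the gamble. Again (E) holds.

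Choose $\rho$ so that $x_{N+1}=x^*$, where $N$ is a large integer. Put $V_t=W_0(x_t)$ and
$$1+e_t=\cosh\big(h(x_t-x_{t+1})\big)\min\{1,\ell(x_{t+1})\},\qquad y_t=(1+e_t)V_{t+2}/V_{t+1}-1 .$$
Equation (1.1) reads $V_t=V_{t+1}\min_\nu(1+\nu y_t)$. The optimal $\nu_t$ is therefore determined by the sign of $y_t$, and
$$y_t=\frac{e_t-\nu_{t+1}y_{t+1}}{1+\nu_{t+1}y_{t+1}}.\tag{5.1}$$
Since $|e_t|\le0.06$ and $y_t\to0$, backward induction gives
$$|y_t|\le0.1,\qquad |y_t|\le1.03|e_t|+0.26|y_{t+1}|.$$
For $k\ge1$ we have $|e_{N+k}|\le C\rho k$, and $e_{N+k}\sim-\sigma\rho k$ for fixed $k$. Therefore
$$|y_{N+2}|\le(1.03+o(1))\,\sigma\rho\sum_{k\ge0}(k+2)(0.26)^k\le3.3\,\sigma\rho ,$$
and (5.1) gives $y_{N+1}\le-\sigma\rho/10$.

For $t\le N$ we have $0\le e_t\le Ch\rho^2$. As long as $|y_{t+1}|>50e_t$, (5.1) shows that $y_t$ has the opposite sign to $y_{t+1}$ and at least a tenth of its size. Hence
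$$(-1)^{k+1}y_{N+1-k}\ge\sigma\rho\,10^{-k-1}\tag{5.2}$$
for $0\le k\le N+1$ if $h=0$, and for $0\le k\le c\log(1/\rho)$ if $h=1$. There are three consequences.

First let $h=1$. Distinct rules are then inequivalent. The gap for changing the action in state $\pm$ is $\log\ell(x)$ or its negative. A null gap for changing $\nu$ would force $\varphi_0(x)=\varphi_0(\beta x)$, and hence $R=0$ almost surely, which is false. Yet by (5.2) the optimal rule switches at least $c\log(1/\rho)$ times. The logarithm in Theorem 1 (a) thus cannot be improved.

Next let $h=0$. By (5.2) the unique optimal first action in state $0$ depends on the parity of $N$. For every $\gamma>x^*$ it changes infinitely often as $\rho\to0$. So the equivalence classes in Theorem 1 and the Corollary cannot be replaced by single rules.

Finally, still with $h=0$, consider a sequence of rules with at most $L$ switches, where $L<N$. It uses the wrong $\nu$ at one of the times $N-L,\dots,N+1$, and there $\Delta^*\ge c\rho10^{-L}$. The ratio $U/W$ is the expectation of $\exp\sum_t\Delta^*$ for the chain twisted by $W$, which enters state $0$ with probability at least $c$ at each step. By Jensen's inequality the loss is at least $c\rho10^{-L}$. Thus Theorem 1 (c) has the right order in $\rho$, and its exponential dependence on $L$ is also right.

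EXAMPLE 3. *Assumption (E) cannot simply be dropped.* From an initial state one moves to state $1$ or state $2$, after which the process alternates between these two states. All returns are zero, except that the gamble is available in state $1$.

Choose $\rho$ so that $x_N=x^*$. Put $\varepsilon=\log(1+\rho)$ and $G(u)=\log\ell(x^*e^{-u})$. The logarithms of the optimal values after the two initial actions differ by
$$\sum_{t\ge1}(-1)^t\log\min\{1,\ell(x_t)\}=(-1)^N\sum_{k\ge0}(-1)^kG(k\varepsilon).$$
The derivatives of $G$ decay exponentially, so three summations by parts give
$$\sum_{k\ge0}(-1)^kG(k\varepsilon)=\tfrac12G(0)-\tfrac14\varepsilon G'(0)+O(\varepsilon^2)=\tfrac14\sigma\rho+O(\rho^2).$$
Each initial action therefore loses at least $c\rho$ along a sequence of interest rates tending to zero. The Corollary and Theorem 1 (c) fail for every $\gamma>x^*$, although the theorem of [7] holds in this model as in every finite one.

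We remark that the proofs give no bound on $K$ or on the exponents $\alpha_j$ in terms of the size of the model, and that adjacent entries of the list may coincide. We do not know the weakest recurrence condition that can replace (E).
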